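\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\begin{document}
\title{Continuously varying pseudogap exponents in the Parisi solution\\ of the Sherrington-Kirkpatrick model with unequal spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pankov's scaling equations for the Sherrington-Kirkpatrick model contain a constant $c$, and one value of it, $c_*\approx0.4108$, gives the linear pseudogap in the distribution of local fields. We show what the other values describe. Consider the model in zero external field, with Ising spins of finitely many lengths, the smallest being $\ell_0$. We prove that in the zero temperature Parisi solution the fields on spins of length $\ell$ have a density $\sim A_\ell|y|^{\theta}$ as $y\to0$. Here $\theta$ is the lowest eigenvalue of a Schr\"odinger operator attached to the scaling equations at $c=c_*(\ell/\ell_0)^2$. Only the shortest spins have $\theta=1$. The exponent grows continuously and without bound with $\ell/\ell_0$, and it does not depend on the concentrations. For the exact ground states of large finite systems we prove the corresponding upper bound on the number of small fields.
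\end{abstract}
\maketitle

The linear pseudogap of the Sherrington-Kirkpatrick (SK) model \cite{sk} is the standard example of marginal stability. Stability against flips of a few spins requires the density of local fields to vanish at least linearly \cite{palmer}, and the Parisi solution is understood to saturate this bound \cite{sommers,mw}. Pankov \cite{pankov} traced the linear law to a fixed point of the Parisi equations, computed the slope, and argued from a numerical stability analysis that the fixed point is attractive. Related scaling solutions occur in the Coulomb glass \cite{mp} and at jamming \cite{jam}, with exponents fixed by self-consistency. On the rigorous side, Lopatto \cite{lopatto} proved full replica symmetry breaking in the zero field SK model at all temperatures $0<T<1$. Chen \cite{chen} extended this to $T=0$ (see also \cite{openai}) and showed that $1-q_{EA}$ is of order $T^2$.

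Pankov's equation for the magnetization can be solved for every value of its constant $c$, but the SK model uses only one value. Do the others describe anything? To find out we give the spins unequal lengths. All spins then share one order parameter, but a spin responds to it in proportion to its length, so its effective $c$ is proportional to the length squared. At most one length can have the value of $c$ that gives a linear gap.

We prove that, for finitely many lengths and in the zero temperature Parisi solution, the shortest spins take this value. Every other species follows a different solution of the scaling equations and has a wider pseudogap than stability requires. Thus any positive concentration of shorter spins, however small, changes the exponent of the host spins by a fixed amount. A local stability analysis cannot decide which species is selected, so the proof is global. Its main step is an entropy identity for the Parisi flow.

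\emph{Model.} Let
\begin{equation}
H(s)=\sum_{i<j}J_{ij}s_is_j,\qquad s_i=\pm\ell_i,\qquad i=1,\dots,N,
\end{equation}
where $J_{ij}=J_{ji}$ are independent centered Gaussians of variance $1/N$. Ground states maximize $H$, and $y_i=\sum_{j\ne i}J_{ij}s_j$ is the local field. The lengths take finitely many positive values $\ell$, with limiting concentrations $n_\ell>0$. We normalize $\sum n_\ell\ell^2=1$ and call the smallest length $\ell_0$.

We parametrize the Parisi equations by the overlap $t$, and always write $\tau=1-t$. For a nondecreasing, right-continuous $\alpha:[0,1)\to[0,\infty)$ they read
\begin{equation}
\Phi_t+\tfrac12\left[\Phi_{yy}+\alpha(\Phi_y^2-1)\right]=0,\qquad
P_t=\tfrac12P_{yy}-\alpha(mP)_y,\qquad m=\Phi_y,
\label{pde}
\end{equation}
with $\Phi(1,y)=|y|$ and $P(0,y)=\delta(y)$. Thus $P$ is the density of the diffusion $dX=\alpha m\,dt+dW$. As usual \cite{ac,chl}, solutions are limits of those for step functions $\alpha$. For $0<t<1$ they are smooth in $y$, and their $y$ derivatives converge as well. The function $\Phi$ is even and convex, $|m|<1$, and the comparison principle gives
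\begin{equation}
|y|\le\Phi\le\E|y+W_\tau|,\qquad
|\Phi^{\alpha}-\Phi^{\alpha'}|(t,y)\le\tfrac12\int_t^{t'}|\alpha-\alpha'|+\sqrt{1-t'}\quad(t\le t'\le1).
\label{basic}
\end{equation}
Put $C=m_y$ and, with averages taken at $(t,X_t)$,
\[
D=\E(1-m^2),\qquad \chi=\E C,\qquad \Xi=\E C^2 .
\]
Since $dm(t,X_t)=C\,dW$, we have $\dot D=-\Xi$.

The order parameter $\zeta(t)$, which plays the role of $\beta x$, minimizes
\begin{equation}
\mathcal P(\zeta)=\sum_\ell n_\ell\,\ell\,\Phi_\ell(0,0)+\tfrac12\int_0^1\tau\zeta\,dt
\end{equation}
over the same class of functions. A subscript $\ell$ means $\alpha=\ell\zeta$. A minimizing sequence is locally bounded, so a minimizer exists by Helly's theorem, Fatou's lemma and (\ref{basic}). We fix any minimizer. The Parisi distribution of ground state fields on spins of length $\ell$ is $P_\ell(1,y)$ \cite{sommers,thomsen}. It is defined also for lengths absent from the system, and then describes an isolated impurity.

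Let a bar denote the sum over species with weights $n_\ell\ell^2$. The first variation of $\mathcal P$ is $\frac12\int\delta\zeta\,(\tau-\bar D)\,dt$. Adding mass to $d\zeta$ or removing mass from it shows, as in \cite{chl}, that
\begin{equation}
G(t)=\int_t^1\left[1-t'-\bar D(t')\right]dt'\ge0,\qquad G=0\ \text{ on }S=\operatorname{supp}d\zeta .
\label{opt}
\end{equation}
At points of $S\cap(0,1)$ we have $\dot G=0$ and $\ddot G\ge0$, that is, $\bar D=\tau$ and $\bar\Xi\le1$.

Below, $B$ denotes large and $\delta,\epsilon$ small positive constants. They may depend on the model and on $\ell$, and may change from line to line. The sign $\asymp$ means equality up to such constant factors.

\emph{Scaling solutions.} Set $u=y/\sqrt\tau$. For $\alpha=a/\sqrt\tau$ the solution has the form $\Phi=\sqrt\tau\,\Psi_a(u)$, and $\phi_a=a\Psi_a+a^2$ satisfies
\begin{equation}
\phi_a''+(\phi_a')^2+u\phi_a'=\phi_a .
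\label{phi}
\end{equation}
Let $\Theta(a)$ be the lowest eigenvalue, and $h_0>0$ the eigenfunction, of
\begin{equation}
\mathcal S_a=-\frac{d^2}{du^2}+\frac{u^2}4-\frac12+\phi_a(u)\qquad\text{on }L^2(\mathbb R).
\end{equation}
With $V=u^2/4+\phi_a$, Eq.~(\ref{phi}) gives
\begin{equation}
\left(\tfrac12\partial_u^2+V'\partial_u\right)(e^{-V}h)=-\tfrac12e^{-V}(\mathcal S_a+1)h .
\label{conj}
\end{equation}
Consequently $P=\tau^{\Theta/2}p_a(u)$, with $p_a=e^Vh_0$, solves the second equation in (\ref{pde}). By (\ref{basic}), $V$ differs from $(|u|+2a)^2/4$ by a term with Gaussian decay. Hence $h_0$ is asymptotic to a multiple of the parabolic cylinder function of index $\Theta$ and argument $|u|+2a$. We normalize it so that $p_a\sim|u|^{\Theta}$ at infinity.

In the variables $z=au$, $c=a^2$, the functions $\tilde m=\Psi_a'$ and $\tilde p=p_a$ obey
\begin{equation}
c(\tilde m''+2\tilde m\tilde m')+z\tilde m'=0,\qquad
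c\left[\tilde p''-2(\tilde m\tilde p)'\right]-z\tilde p'+\Theta\tilde p=0 .
\end{equation}
For $\Theta=1$ these are the scaling equations of Ref.~\cite{pankov}.

By (\ref{basic}), $|\Psi_a-\Psi_{a'}|\le|a-a'|$, so $\phi_a=a(\Psi_a+a)$ increases strictly with $a$. Therefore $\Theta$ is continuous and strictly increasing, with $\Theta(0)=0$ and $\Theta(a)\ge a^2$. Moreover
\begin{equation}
\Theta(a)=\frac{2a}{\sqrt\pi}+O(a^2)\quad(a\to0),\qquad
\Theta(a)=a^2+\omega_1a^{2/3}+O(1)\quad(a\to\infty),
\end{equation}
where $-\omega_1\approx-1.019$ is the first zero of $\mathrm{Ai}'$. The first formula is first order perturbation theory. For the second, $a^{-1}\ln(2\cosh ay)$ is a supersolution of (\ref{pde}), so $0\le\phi_a-a^2-a|u|\le\ln2$.

Define $a_*$ by $\Theta(a_*)=1$, and let $\gamma_*^{-1}=\int p_{a_*}[1-(\Psi_{a_*}')^2]\,du$. These are Pankov's constants. His numerical values, which the proofs do not use, are $c_*=a_*^2=0.41080\ldots$ and $\gamma_*=0.30104\ldots$

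\medskip\noindent\textbf{Theorem 1.} \emph{In the model above, $\ell_0\sqrt\tau\,\zeta(t)=a_*+O(\tau^\epsilon)$ as $t\to1$. For every $\ell>0$ there is $A_\ell\in(0,\infty)$ such that}
\begin{equation}
P_\ell(1,y)\sim A_\ell|y|^{\theta_\ell}\quad(y\to0),\qquad \theta_\ell=\Theta(a_*\ell/\ell_0).
\end{equation}
\emph{For the shortest spins, $\theta_{\ell_0}=1$ and $A_{\ell_0}=\gamma_*/(n_{\ell_0}\ell_0^2)$.}

\medskip\noindent\textbf{Theorem 2.} \emph{There is $B$ such that, for each length $\ell$ of the model and each fixed $y\in(0,1)$, the following holds with probability tending to one as $N\to\infty$. In the ground state, at most $By^{1+\theta_\ell}N$ spins of length $\ell$ have $|y_i|\le y$.}

\medskip
We first show that the shortest spins dominate near $t=1$, and then that $S$ has no gaps there. This allows us to prove convergence to the scaling solution, from which both theorems follow.

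\emph{Shape of the solution.} It is convenient to use $m\in(-1,1)$ as a coordinate, with $\partial_y=C\partial_m$. A dot denotes $\partial_t$ at fixed $m$. Define
\[
b=C(t,0),\quad v=-C_m,\quad j=v_m-2\alpha,\quad J=Cj,\quad r=\alpha m-P_y/P,\quad w=PC .
\]
Equations (\ref{pde}) become
\begin{equation}
\dot C=\tfrac12CJ,\qquad \dot P=\tfrac12(C^2P_m)_m-\alpha CP,\qquad \dot w=\tfrac12C^2w_{mm}+Jw .
\label{flow}
\end{equation}

\medskip\noindent\textbf{Lemma.} \emph{For every $\alpha$ as above and $0<t<1$, on the half line $y\ge0$:}

(a) \emph{$j$ is nonnegative and nondecreasing, and $C^{3/2}j$ is nonincreasing;}

(b) \emph{$r$ is nonnegative, nondecreasing and concave in $y$;}

(c) \emph{$Pe^{y^2/2t}$ is nondecreasing, and $Ce^{\alpha\Phi+y^2/2\tau}$ is nonincreasing.}

\medskip
Parts (a) and (b) come from the work of Lopatto \cite{lopatto}; see also \cite{chen}. We include the proofs. It suffices to treat step functions $\alpha$ that vanish near $t=0$.

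For (a), replace $|y|$ by $\beta^{-1}\ln\cosh\beta y$, with $\beta>\max\alpha$, and let $\beta\to\infty$ at the end. All ratios $\partial_y^kC/C$ are then bounded, by comparison in the differentiated equations. At $t=1$, $j$ is a positive constant, and crossing a jump of $\alpha$ backwards adds a positive constant to it. Between jumps,
\[
-\dot J=\tfrac12(C^2J_m)_m-(J+\alpha C)J,
\]
so $j\ge0$ and hence $v\ge0$. The function $K=C^\mu J$ solves a backward heat equation in $y$ with bounded drift and potential
\[
\mathcal V=-\tfrac12\mu(1-\mu)v^2-J-(1-\mu)\alpha C,\qquad
K\mathcal V_y=-JK_y+vK\left[(1-\mu)(1-2\mu)\alpha C-\mu(2-\mu)J\right].
\]
The bracket is nonnegative for $\mu=-1$ and nonpositive for $\mu=\frac12$. The maximum principle for $K_y$, which vanishes at $y=0$, gives (a).

For (b), $r=y/t$ initially. A jump of $\alpha$ adds a positive multiple of $m$, which is increasing and concave by (a). Between jumps $r_t=\frac12r_{yy}-rr_y$, and the maximum principle preserves the signs of $r$, $r_y$ and $r_{yy}$.

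For (c) we use the following principle. A positive even solution of a heat equation with odd drift stays monotone in $|y|$ if its potential is monotone in $|y|$ in the same direction. This follows from the Feynman-Kac formula and an ordered coupling of the moduli of two diffusions. Up to a function of $t$, the potential for $Pe^{y^2/2t}$ is $\alpha(my/t-C)$, which increases with $|y|$. Up to a factor depending on $t$, the function $Ce^{\alpha\Phi+y^2/2\tau}$ is the average of $\exp(\int\alpha C\,dt'-\int\Phi\,d\alpha)$ over Brownian bridges from $(t,y)$ to $(1,0)$. Both $C$ and $-\Phi$ decrease with $|y|$. This proves the Lemma.

By (c), $C$ vanishes at $m=1$. Integrating (a), and using $\int_0^\infty C\,dy=1$ together with (c), we obtain for $y\ge0$
\begin{gather}
b=\alpha+\int_0^1(1-m)j\,dm,\qquad b\ge\sqrt{2/\pi\tau},\qquad b(1-m^2)\le C\le b,
\label{Cb}\\
v\ge\max(2\alpha m,\ \alpha m+y/\tau),\qquad -y/t\le P_y/P\le\alpha m,\qquad -w_y/w\ge\max(v/2,\ y/\tau).
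\label{logs}
\end{gather}
In particular,
\begin{equation}
\partial_t\ln P(t,0)\ge-\frac1{2t}-\alpha b .
\label{Pzero}
\end{equation}

\emph{Dominance of the shortest spins.} Let $t\ge\frac12$, so that $b\ge1$. By (\ref{Cb}) and (\ref{logs}), $P\le P(t,0)(1-m^2)^{-1/2}$ everywhere, and $P\ge\delta P(t,0)$ for $|m|\le\frac12$. Thus, with absolute constants,
\begin{equation}
D=\int P\,\frac{1-m^2}{C}\,dm\asymp\frac{P(t,0)}b,\qquad
\chi=\int P\,dm\asymp P(t,0),\qquad
\Xi=\int w\,dm\asymp bP(t,0).
\label{sizes}
\end{equation}
Since $b_\ell\ge\ell_0\zeta$, on $S\cap[\frac12,1)$ we get $1\ge\bar\Xi\ge\delta\zeta^2\bar D=\delta\zeta^2\tau$. As $\zeta$ is constant between points of $S$, it follows that $\zeta\le B/\sqrt\tau$ everywhere.

The total drift of $X$ after time $t$ is therefore at most $B\sqrt\tau$. So $1-m(t,y)=2\Prob(X_1<0\,|\,X_t=y)$ lies between two shifted Gaussian tails. Apply interior parabolic estimates, on the length scale $\sqrt\tau$, to $1-m$ and to $P$. With (\ref{Cb})--(\ref{Pzero}) they give $b\asymp\tau^{-1/2}$ and, for $t\ge\frac34$ and each $k\ge0$,
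\begin{equation}
\sqrt\tau\,C\ge\delta e^{-u^2/2-B|u|},\qquad
\sqrt\tau\,|\partial_u^kC|\le B_ke^{-u^2/2+B_k|u|},\qquad
|\partial_u^kP|\le B_kP(t,0)e^{B_k|u|}.
\label{tails}
\end{equation}
Because $dm=C\,dy$ has Gaussian decay, these bounds justify the differentiations and integrations by parts below.

Next, $G(1-2\tau)\ge0$ and the monotonicity of $\bar D$ imply $\bar D(t)\le2\tau$. Hence $P_{\ell_0}(t,0)\le B\sqrt\tau$, and (\ref{Pzero}) yields
\begin{equation}
\int_0^t\frac{\zeta(t')}{\sqrt{1-t'}}\,dt'\ge\delta\ln\frac1\tau-B .
\label{lower}
\end{equation}

Now let $\ell>\ell_0$. Fix $t_1=1-\tau_1$ and put $Y(t,y)=\E[\exp(-X_{t_1}^2/2\tau_1)\,|\,X_t=y]$, where $X$ is the diffusion for length $\ell_0$. The potential for $Ye^{y^2/2\tau}$ is $-\alpha my/\tau$, up to a function of $t$. The principle used in (c) thus gives $-Y_y\ge(y/\tau)Y$ for $y\ge0$. For $\tau\ge4\tau_1$ and $|y|\le\sqrt\tau$, the parabolic Harnack inequality and the maximum principle give
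\[
Y(t,y)\ge\delta Y(t+\tau/2,0)\ge\delta Y(t,0).
\]
Also $m_\ell\ge m_{\ell_0}$ for $y\ge0$, by comparison in $m_t+\frac12m_{yy}+\alpha mm_y=0$. It follows that
\[
\frac d{dt}\int P_\ell Y\,dy=\zeta\int P_\ell\,(\ell m_\ell-\ell_0m_{\ell_0})Y_y\,dy\le0 .
\]
For $4\tau_1\le\tau\le\frac14$ the right side is at most $-\delta\zeta P_\ell(t,0)Y(t,0)$, while $\int P_\ell Y\,dy\le B\sqrt\tau P_\ell(t,0)Y(t,0)$. By (\ref{lower}), the value of $\int P_\ell Y\,dy$ at $t_1$ is at most $B\tau_1^\epsilon$ times its value at $0$. The former is $\asymp D_\ell(t_1)$, and the latter is $Y(0,0)\asymp D_{\ell_0}(t_1)$. By (\ref{sizes}),
\begin{equation}
P_\ell(t,0)\le B\tau^\epsilon P_{\ell_0}(t,0)\qquad(\ell>\ell_0).
\label{dom}
\end{equation}

\emph{Absence of gaps near $t=1$.} We adapt the crossing argument of \cite{lopatto}. Put $Z=v^2-2\alpha C$ and $\omega=\dot P/P$. From (\ref{flow}),
\begin{equation}
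\dot\Xi=2\int_0^1wZ\,dm,\qquad
\ddot\Xi=2\int_0^1\left[wZ(\omega+J)+wCv\left(\tfrac12vj-J_m\right)\right]dm .
\label{cross}
\end{equation}
The first formula holds for almost every $t$, and the second wherever $\alpha$ is locally constant. We claim that if the first integral vanishes, the second is positive.

Since $Z$ increases strictly, $R(m)=\int_m^1wZ$ is then positive on $(0,1)$ and zero at both ends. By (a), $J_m\le vj/2$. A computation gives
\[
(wCv-R)_m=wv\left[\alpha m-r-v+J/v\right].
\]
The $m$ derivative of the bracket is at most $-\alpha-j/2\le0$. So $wCv-R$ first increases and then decreases. It vanishes at both ends, hence $wCv\ge R$. Furthermore,
\[
2\omega=(r^2-r_y)+r(v-2\alpha m)+(\alpha^2m^2-\alpha mv-\alpha C).
\]
The first two terms are nondecreasing by the Lemma, and the last has $m$ derivative $-\alpha mj$. After an integration by parts, the second integral in (\ref{cross}) is therefore at least
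\[
\int_0^1R\left(\omega_m+\tfrac12vj\right)dm\ge\tfrac12\int_0^1Rj\,(v-\alpha m)\,dm>0 .
\]
Here $j\not\equiv0$ because $v\ge y/\tau$ is unbounded. This proves the claim. The proof used only properties of the profile at a single time.

By (\ref{lower}) $\zeta$ is unbounded, so $S$ accumulates at $1$. Suppose that gaps of $S$ also accumulate at $1$. On a gap, $\bar\Xi$ has mean value $1$ and is at most $1$ at the ends. So the gap contains a point with $\dot{\bar\Xi}=0$ and $\ddot{\bar\Xi}\le0$. Along these points consider $\sqrt\tau\alpha$, $m$ and $P/P(t,0)$ for length $\ell_0$, as functions of $u$. By (\ref{tails}) a subsequence converges with all derivatives, and the rescaled integrals (\ref{cross}) converge too. The limit inherits (a), (b) and the bounds used in the claim. By (\ref{dom}) the other species do not contribute to the limit. So its first integral is zero and its second is nonpositive, a contradiction.

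Thus $S$ contains an interval $[t_0,1)$, on which $\bar D=\tau$ and $\bar\Xi=1$. The equation $\dot{\bar\Xi}=0$ expresses $\zeta$ as the ratio of $\sum n_\ell\ell^2\int w_\ell v_\ell^2\,dm$ to $2\sum n_\ell\ell^3\int w_\ell C_\ell\,dm$. Hence $\zeta$ is continuous there, and then continuously differentiable. For the shortest species, (\ref{sizes}) and (\ref{dom}) give $\chi\asymp\sqrt\tau$ and
\begin{equation}
n_{\ell_0}\ell_0^2D=\tau+O(\tau^{1+\epsilon}),\qquad
\frac{D}{\tau\Xi}=1+O(\tau^\epsilon),\qquad
2\alpha=[1+O(\tau^\epsilon)]\frac{\int wv^2dm}{\int wC\,dm}\asymp\tau^{-1/2}.
\label{marg}
\end{equation}

\emph{Stability of the scaling solution.} In this section $\ell=\ell_0$ and $\tau$ is small. Define
\[
U(t,m)=\E\left[1-\max\left(|m|,|m(t,X_t)|\right)\right].
\]
The martingale $m(t,X_t)$ has the even density $w/C^2$. Therefore
\begin{equation}
\dot U=\tfrac12C^2U_{mm}=-w,\qquad \int U\,dm=D .
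\label{U}
\end{equation}
We measure the distance from Pankov's solution by
\[
\sigma=\frac U{\tau w},\qquad g=\ln\sigma,\qquad f=\tau J-1 .
\]
On that solution $U\propto\tau$ and $C\propto\tau^{-1/2}$ at fixed $m$, so $g=f=0$.

We need two identities. The first is a form of the monotonicity computation of Lasry and Lions \cite{ll}. With $\Delta=U-\tau w$, Eqs.~(\ref{flow}) and (\ref{U}) give
\[
\dot\Delta=\tfrac12C^2\Delta_{mm}-fw,\qquad (f/C)^{\textstyle\cdot}+\tfrac12(Cf)_{mm}=\alpha-2\tau\dot\alpha .
\]
Hence $I=\int\Delta\,(f/C)\,dm=\tau\int P(\sigma-1)f\,dm$ satisfies
\[
\dot I=-\int Pf^2dm+(\alpha-2\tau\dot\alpha)(D-\tau\Xi).
\]
We show in (\ref{sigma}) that $\sigma\le2e^{y^2/2t}$, so $I=O(\tau^{3/2})$ by (\ref{tails}). Using (\ref{marg}), $\dot\alpha\ge0$ and $\alpha\le B/\sqrt\tau$, we integrate up to time $1$ and find
\begin{equation}
I=I_0+O(\tau^{3/2+\epsilon}),\qquad I_0(t)=\int_t^1\!\!\int Pf^2\,dm\,dt'\ge0 .
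\label{I}
\end{equation}

The second identity is of relative entropy type \cite{mmp}. Let $\mathcal L=\frac12C^2\partial_m^2+C^2(w_m/w)\partial_m$. Then $\dot\sigma=\mathcal L\sigma-f\sigma/\tau$, so $F=e^g-1-g\ge0$ obeys
\[
\dot F=\mathcal LF-\tfrac12g_y^2-f(\sigma-1)/\tau .
\]
This choice of $F$ makes the last term integrate to a multiple of $I$. Also, $P\mathcal LF+\frac12F(C^2P_m)_m=\frac12[C^2(PF)_m]_m$ integrates to zero. Introduce the probability measures $\nu=P\,dm/\chi$ and $\tilde\nu=w\,dm/\Xi$, and put
\[
\mathcal E=\nu(F),\qquad\tilde{\mathcal E}=\tilde\nu(F),\qquad \kappa=-\dot\chi/\chi=\alpha\Xi/\chi\asymp1/\tau .
\]
We obtain
\begin{equation}
\dot{\mathcal E}+\frac{I}{\tau^2\chi}=-\tfrac12\nu(g_y^2)+\kappa(\mathcal E-\tilde{\mathcal E}).
\label{entropy}
\end{equation}
Three estimates show that the negative terms on the right dominate.

(i) \emph{A bound on $\sigma$.} For $y\ge0$ we have $U=\int_y^\infty C(y')\,\Prob(|X_t|\le y')\,dy'$. By (\ref{logs}),
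\[
\Prob(|X_t|\le y')\le2y'P(y)\,e^{y^2/2t}e^{\alpha[\Phi(y')-\Phi(y)]}\qquad(y'\ge y).
\]
By (c), $C(y')e^{\alpha[\Phi(y')-\Phi(y)]}\le C(y)e^{(y^2-y'^2)/2\tau}$. Integration gives
\begin{equation}
\sigma\le2e^{y^2/2t}.
\label{sigma}
\end{equation}
In the other direction, $U$ is even and concave in $m$, so $U\ge(1-|m|)D/2$. Thus $\sigma\ge\delta$ for $|m|\le\frac12$, and $\nu[(1-\sigma)_+]\le1-\delta$.

(ii) \emph{A bound on $\kappa$.} By (\ref{logs}), $w/\sqrt C$ decreases on $(0,1)$, while $v^2/C$ increases. Chebyshev's integral inequality and an integration by parts give
\[
\frac{\int_0^1wv^2}{\int_0^1wC}\le\frac{\int_0^1C^{1/2}v^2}{\int_0^1C^{3/2}}
=\frac23\,\frac{\int_0^1C^{3/2}(j+2\alpha)}{\int_0^1C^{3/2}} .
\]
With (\ref{marg}) this says $\int_0^1C^{3/2}j\ge[1-o(1)]\,\alpha\int_0^1C^{3/2}$. Both $1-m$ and $C^{3/2}j$ are nonincreasing. So (\ref{Cb}) and Chebyshev's inequality yield
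\[
b-\alpha\ge\int_0^1(1-m)(C/b)^{3/2}j\ge\frac12\int_0^1(C/b)^{3/2}j
\ge[1-o(1)]\,\frac\alpha2\int_0^1(1-m^2)^{3/2}=\left[\frac{3\pi}{32}-o(1)\right]\alpha .
\]
Now $3\pi/32>0.294$, and $\chi\ge bD$ by (\ref{Cb}). Hence for small $\tau$
\begin{equation}
\kappa\tau\le\frac\alpha b\,\frac{\tau\Xi}D\le\frac1{1.29}.
\label{kappa}
\end{equation}

(iii) \emph{A Poincar\'e inequality.} We claim that
\begin{equation}
\nu\left[(g-\tilde\nu g)^2\right]\le\tau\,\nu(g_y^2).
\label{poinc}
\end{equation}
Let $\hat g(y)=\int_0^{|y|}|g_y|$. Its increments dominate those of $g$, so $\operatorname{Var}_\nu g\le\operatorname{Var}_\nu\hat g$. Since $d\tilde\nu/d\nu\propto C$ decreases with $|y|$, the tails of $\tilde\nu$ are smaller than those of $\nu$. Integrating $g_y$ against the difference of the tails gives $|\nu g-\tilde\nu g|\le\nu\hat g$. So the left side of (\ref{poinc}) is at most $\nu(\hat g^2)$. Finally $\nu\propto w\,dy$, and by (\ref{logs})
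\[
\int_0^\infty w\hat g_y^2\,dy=\int_0^\infty\left[wy^2\left((\hat g/y)_y\right)^2-\frac{w_y}y\hat g^2\right]dy\ge\frac1\tau\int_0^\infty w\hat g^2\,dy .
\]

We now combine the estimates. The ratio $(e^g-1-g)/g^2$ increases with $g$ and equals $0.6386\ldots$ at $g=\ln2$. So it is at most $0.64$ for $g\le\ln2+\delta$. For such $g$ and any $x\ge0$,
\[
F\le0.64\,(g+x)^2+x(1-e^g)_+ .
\]
For $g\ge0$ this is immediate. For $g<0$ it follows from convexity of $F$ between $g$ and $\min(g+x,0)$.

By (\ref{sigma}) and (\ref{tails}), the region $g>\ln2+\delta$ contributes $O(e^{-\epsilon/\tau})$ to $\mathcal E$. By (\ref{marg}), $\tilde\nu\sigma=D/(\tau\Xi)=1+O(\tau^\epsilon)$, so $\tilde\nu g=-\tilde{\mathcal E}+O(\tau^\epsilon)$. Taking $x=\tilde{\mathcal E}$ and using (i) and (iii), we get
\[
\mathcal E\le0.642\,\tau\,\nu(g_y^2)+(1-\delta)\tilde{\mathcal E}+O(\tau^\epsilon).
\]
Since $0.642/1.29<\frac12$, Eqs.~(\ref{I}), (\ref{entropy}) and (\ref{kappa}) give
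\begin{equation}
\dot{\mathcal E}+\frac{I_0}{\tau^2\chi}
\le-\frac\delta\tau\left[\tau\,\nu(g_y^2)+\tilde{\mathcal E}\right]+B\tau^{\epsilon-1}
\le-\frac\delta\tau\,\mathcal E+B\tau^{\epsilon-1}.
\end{equation}
Hence $\mathcal E=O(\tau^\epsilon)$. Integrating from $1-2\tau$ to $1-\tau$ and using the monotonicity of $I_0$, we then find $I_0=O(\tau^{3/2+\epsilon})$.

To recover $\alpha$, put $\lambda=\ln(1/\tau)$, $\hat C=\sqrt\tau\,C$ and $\hat a=\sqrt\tau\,\alpha$. Then
\[
\partial_\lambda\hat C=\tfrac12f\hat C,\qquad 2\hat a=-\hat C_{mm}-(1+f)/\hat C .
\]
On $|m|\le\frac12$ we have $\hat C\asymp1$ and $P\asymp\sqrt\tau$. So the integral of $f^2$ over $[\lambda,\lambda+1]\times[-\frac12,\frac12]$ is $O(e^{-\epsilon\lambda})$. By the first equation, $\hat C$ converges exponentially fast in $L^1(-\frac12,\frac12)$. Testing the second against a smooth bump function gives $\int_\lambda^{\lambda+1}|\hat a-a_\infty|=O(e^{-\epsilon\lambda})$ for a constant $a_\infty>0$. As $e^{\lambda/2}\hat a$ is nondecreasing, a deviation of size $x$ at one point forces a deviation $x/2$ on an adjacent interval of length $\delta x$. Therefore
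\begin{equation}
\ell_0\sqrt\tau\,\zeta(t)=a_\infty+O(\tau^\epsilon).
\label{conv}
\end{equation}

\emph{Distribution of fields.} Take any $\ell>0$, and set $a=a_\infty\ell/\ell_0$ and $\Theta=\Theta(a)$. By (\ref{basic}) and (\ref{conv}), $\Phi/\sqrt\tau=\Psi_a(u)+O(\tau^\epsilon)$. The second $u$ derivatives are bounded, so also $m=\Psi_a'(u)+O(\tau^\epsilon)$, uniformly in $u$. In the time $\lambda$, the process $X_t/\sqrt\tau$ is thus a unit diffusion with drift $V'+O(e^{-\epsilon\lambda})$.

Let $h_k$ be the eigenfunctions of $\mathcal S_a$, with eigenvalues $\Theta=\Theta_0<\Theta_1<\dots$, and let $x_k=\E(e^{-V}h_k)(X_t/\sqrt\tau)$. The functions $h_k$ and $h_k'$ are bounded, and $x_0\asymp\sqrt\tau P(t,0)$ by (\ref{logs}). It\^o's formula and (\ref{conj}) give
\[
\frac{dx_k}{d\lambda}=-\tfrac12(1+\Theta_k)x_k+O(e^{-\epsilon\lambda})\,x_0 .
\]
So $\tau^{-(1+\Theta)/2}x_k$ has a finite positive limit for $k=0$ and tends to zero for $k\ge1$. The $h_k$ form an orthogonal basis. Hence for some $A_\ell\in(0,\infty)$
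\begin{equation}
\tau^{-\Theta/2}P(t,\sqrt\tau u)\,e^{-V}\longrightarrow A_\ell h_0\qquad\text{weakly in }L^2(du),
\label{weak}
\end{equation}
the left side being bounded in $L^2$ by (\ref{tails}). Testing against $(1-m^2)e^V$, which converges in $L^2$, gives
\[
D\sim A_\ell\,\tau^{(1+\Theta)/2}\int p_a\left[1-(\Psi_a')^2\right]du .
\]
For $\ell=\ell_0$ we compare this with (\ref{marg}). It follows that $\Theta(a_\infty)=1$, so $a_\infty=a_*$, and that $A_{\ell_0}=\gamma_*/(n_{\ell_0}\ell_0^2)$.

It remains to pass to $t=1$. We have $|X_1-X_t-\sqrt\tau\,\xi|\le B\sqrt\tau$, where $\xi$ is a standard Gaussian independent of $X_t$. Fix $L>B$. By (\ref{weak}), the limit points of $\tau^{-(1+\Theta)/2}\,\Prob(|X_1|\le L\sqrt\tau)$ lie between the two numbers
\[
A_\ell\int p_a(u)\,\Prob(|u+\xi|\le L\pm B)\,du .
\]
Both are asymptotic to $2A_\ell L^{1+\Theta}/(1+\Theta)$ as $L\to\infty$. Thus $\Prob(|X_1|\le y)\sim2A_\ell y^{1+\Theta}/(1+\Theta)$ as $y\to0$. By (c) and Helly's theorem, $X_1$ has a density for which $P(1,y)e^{y^2/2}$ is nondecreasing in $|y|$. The monotone density theorem allows us to differentiate the asymptotic formula. This proves Theorem 1.

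\emph{Finite systems.} We use two known results. The first is Panchenko's Parisi formula for positive semidefinite multi-species models \cite[Theorem 1]{panchenko}. For the rank one variance matrix $\ell^2\ell'^2$ it expresses $\lim(\beta N)^{-1}\E\ln\sum_se^{\beta H}$ as an infimum of $\mathcal P$ over step functions $\zeta\le\beta$, with the terminal value $\ell|y|$ replaced by the larger $\beta^{-1}\ln(2\cosh\beta\ell y)$. Letting $\beta\to\infty$, we get
\begin{equation}
\liminf N^{-1}\E\max H\ge\mathcal P(\zeta).
\label{parisi}
\end{equation}

The second is Guerra's bound \cite{guerra} for general spins \cite{general}, taken at zero temperature. Let each $s_i$ range over a finite set and carry a weight $\Lambda_i(s_i)$, both depending only on the species of $i$. Let $\Sigma$ be a set of configurations on which $N^{-1}\sum s_i^2$ is constant and tends to $q<1$. Then
\begin{equation}
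\limsup\frac1N\E\max_{\Sigma}\Big[H+\sum_i\Lambda_i\Big]\le\sum_\ell n_\ell\,\varphi_\ell(0,0)-\tfrac12\int_0^qt\zeta\,dt,
\label{guerra}
\end{equation}
where $\varphi_t+\frac12(\varphi_{yy}+\zeta\varphi_y^2)=0$ and $\varphi(q,y)=\max_s[sy+\Lambda(s)]$.

We detect small fields by allowing spins to shrink. Fix a species $\ell$, a threshold $y_0>0$, a number $\rho\in(0,n_\ell)$ and a small $\eta>0$. Let $\Sigma$ consist of the configurations in which exactly $\lfloor\rho N\rfloor$ spins of this species have length $\ell-\eta$. Give each shortened spin the weight $\Lambda=2\eta y_0$, and the other spins weight zero. Then $1-q=\rho(2\ell\eta-\eta^2)$. The terminal value for a species $\ell'$ is $\ell'|y|$, with an extra term $\eta(2y_0-|y|)_+$ when $\ell'=\ell$.

Increase $\ell'|y|$ to $\ell'\Phi_{\ell'}(q,y)$. Without the extra term, the solution is then $\ell'\Phi_{\ell'}+\frac12\ell'^2\int_t^q\zeta$, and the right side of (\ref{guerra}) is at most $\mathcal P(\zeta)$. The extra term adds to $\varphi_\ell$ a solution $\psi$ of
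\[
\psi_t+\tfrac12\psi_{yy}+\ell\zeta m_\ell\psi_y+\tfrac12\zeta\psi_y^2=0 .
\]
Replacing the last $\zeta$ by its maximum $\zeta(q)$ and applying the Cole-Hopf transformation, we find
\[
\psi(0,0)\le\frac1{\zeta(q)}\ln\E\, e^{\zeta(q)\eta(2y_0-|X_q|)_+}=\eta\,\E(2y_0-|X_1|)_++o(\eta),
\]
because $\zeta(q)\eta=O(\sqrt\eta)$. Here $X$ is the diffusion for length $\ell$.

Suppose that, with probability not tending to zero, the ground state has at least $\rho N$ spins of length $\ell$ with $|y_i|\le y_0$. Shorten $\lfloor\rho N\rfloor$ of them. The coupling matrix has norm at most $4$ with high probability, so $H+\sum\Lambda_i$ grows by at least $\eta y_0\lfloor\rho N\rfloor-2\eta^2N$. Both maxima concentrate around their means on the scale $\sqrt N$. We compare (\ref{parisi}) with (\ref{guerra}), and let $N\to\infty$ and then $\eta\to0$. This gives
\[
\rho\le\frac{n_\ell}{y_0}\,\E(2y_0-|X_1|)_+\le2n_\ell\,\Prob(|X_1|\le2y_0)\le By_0^{1+\theta_\ell},
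\]
which proves Theorem 2.

\emph{Conclusion.} In the zero temperature, zero field Parisi solution with finitely many spin lengths, marginality fixes the pseudogap exponent of the shortest spins only. The other exponents are eigenvalues of the scaling equations at $c=c_*(\ell/\ell_0)^2$. Values $c>c_*$ describe longer spins, whose exponent grows like $c$. Values $c<c_*$ describe an isolated short impurity, which has a sublinear pseudogap. If such impurities are given a positive concentration, they become the marginal species and the exponent of the host jumps. The limits of small concentration and small field therefore do not commute.

For finite systems we have proved the upper bound, which already shows that the longer spins do not have a linear pseudogap. We have not proved the matching lower bound for exact ground states. Nor have we treated lengths that accumulate at zero. There Theorem 1 suggests that spins of any fixed length have a gap harder than every power.

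\end{document}
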